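# Planar angle rigidity and its lack of a finite Henneberg construction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by the task of enlarging a robotic formation held in shape by angle constraints, we ask whether the vertex additions known for planar angularities can be completed to a Henneberg construction. We show that they cannot. The operations we allow delete no vertex, add any number of vertices, and rewrite the angles on a set of vertices arbitrarily. They must preserve generic rigidity, or generic minimal rigidity, whatever the remaining angles are. For every large $N$ we exhibit a generic minimally angle rigid angularity on $N$ vertices such that every construction of it from a smaller rigid one uses an operation on more than $cN$ vertices, where $c>0$ is an absolute constant. The linear order is optimal. We then allow a rule to inspect a neighborhood of any fixed radius before acting. The obstruction persists for rules in which a bounded connected group of agents joins and only the angles among this group and its neighbors are rewritten.

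## I. Introduction

Inductive constructions are among the oldest tools of *distance rigidity*. Every generically minimally rigid graph in the plane can be grown from an edge by two operations, each of which preserves rigidity wherever it is applied [1], [2], [3]. The same operations serve for planar *bearing rigidity*, which is governed by the same graphs [4]. Similar finite lists have been found for symmetric frameworks, periodic frameworks and frameworks on surfaces [5].

For *angle rigidity* the constraints involve triples of points. Eren et al. [6] described analogues of the two classical operations and noted that they miss vertices involved in five angles. Chen, Cao and Li [7] introduced angularities and their Type-I and Type-II vertex additions. They proved that an infinitesimally minimally angle rigid angularity has a vertex involved in two to five angles, and gave an example in which every vertex is involved in five. Later positive results concern restricted classes. Dewar et al. [8] obtained an inductive characterization when the constrained edges form two classes of mutually fixed directions. When all angles between adjacent edges of a graph are available, Laman graphs again give the answer [9], [10]. These works leave open whether a longer list of operations generates all minimally angle rigid angularities.

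In this study we show that no finite list does. Following the classical notion, we require an operation to delete no vertex and to preserve generic rigidity, or generic minimal rigidity, regardless of the angles it does not see. We prove that some angularities on $N$ vertices can then be reached only by an operation on linearly many vertices. The obstruction is already visible at a vertex whose five angles contain five disjoint pairs of neighbors. Such a vertex imposes three constraints on the pairs. Each angle that could stand in for one of these constraints uses up two pairs, so there is room for only two. Most of the work is to show that rewriting a larger region does not help.

The question also matters for multi-agent formations, where newcomers should be admitted using nearby information only. We therefore also study rules that examine a neighborhood of fixed radius before admitting a bounded connected group of agents and rewriting the angles among its neighbors. These rules cannot reach our examples either.

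Two ingredients are borrowed. We prove rigidity of the examples with the generic-hyperplane method of Lovász and Yemini [11], [12], combined with Rado's theorem [13]. Their sparsity comes from standard counting in random regular structures [14], [15].

Section II defines the operations and states the lower bound. Section III constructs the examples, and Section IV proves the bound. Section V treats growing formations.

## II. Angularities and their operations

### A. Angle rigidity matrix

An *angularity* consists of $N\ge 3$ vertices with distinct positions in the plane and a set $\mathcal A$ of angles [7]. An *angle* is an ordered triple $(i,j,k)$ of distinct vertices, with *apex* $j$ and *ends* $i,k$. We identify it with $(k,j,i)$.

Write positions and velocities as complex numbers $z_i$ and $v_i$. Up to sign, the row of $(i,j,k)$ in the angle rigidity matrix is

$$
\theta_{ijk}(v)=\operatorname{Im}\Big[\frac{v_k-v_j}{z_k-z_j}-\frac{v_i-v_j}{z_i-z_j}\Big]
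=\operatorname{Im}\frac{\Delta_{ijk}(v)}{(z_i-z_j)(z_k-z_j)}, \tag{1}
$$

where $\Delta_{ijk}(v)=(z_j-z_k)v_i+(z_k-z_i)v_j+(z_i-z_j)v_k$.

Every real linear functional of $v$ has the form $\operatorname{Im}\sum_i\gamma_iv_i$. We call $\gamma_i$ its *coefficient* at $i$, and $\{i:\gamma_i\ne0\}$ its *support*. The rows vanish on the *trivial motions* $v_i=a+bz_i$. Hence every combination of rows is *balanced*, meaning that

$$
\sum\nolimits_i\gamma_i=\sum\nolimits_i\gamma_iz_i=0. \tag{2}
$$

A nonzero balanced functional has at least three vertices in its support. Those supported in $\{i,j,k\}$ form the real plane $\{\operatorname{Im}(\lambda\Delta_{ijk}):\lambda\in\mathbb C\}$. If the three points are not collinear, any two of the three angles on this triple span that plane.

Unless stated otherwise, positions are *generic*, that is, their real coordinates are algebraically independent over $\mathbb Q$. A rational identity over $\mathbb Q$ that holds at generic positions holds wherever it is defined. In particular, no configuration has larger rank than a generic one.

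**Definition 1.** An angle set on $N$ vertices is *rigid* if its rows have rank $2N-4$, *independent* if its rows are linearly independent, and *isostatic* if it is both.

The isostatic sets are the generic infinitesimally minimally angle rigid angularities of [7].

For an angle set $L$, let $\langle L\rangle$ be its row space. For a vertex set $X$, we use four quantities:

- $r_L(X)$ is the dimension of the space of restrictions of $\langle L\rangle$ to $X$, which is the rank of the columns of $X$.
- $o_L(X)$ is the dimension of the subspace of $\langle L\rangle$ supported in $X$.
- $m_L(X)$ is the number of angles of $L$ meeting $X$.
- $n_L(X)$ is the number of angles of $L$ contained in $X$.

### B. Operations and safe steps

**Definition 2.** An *operation* $(U,W,L,R)$ consists of disjoint sets $U$ of *old* and $W$ of *new* vertices, an angle set $L$ on $U$, and an angle set $R$ on $U\cup W$. Its *size* is $|U|+|W|$. A *host* is an angle set whose vertex set contains $U$ and avoids $W$, and whose angles inside $U$ are exactly $L$. A *step* applies the operation to a host by adding $W$ and replacing $L$ with $R$.

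**Definition 3.** A step from a rigid host is *safe* if one of the following holds:

1. The operation turns every rigid host into a rigid angle set.
2. The given host is isostatic, and the operation turns every isostatic host into a rigid angle set.

**Remark 1.** This covers the vertex additions of [7] at generic positions, and every rigidity-preserving analogue of edge splitting, X-replacement or vertex splitting. Since $W$ may be empty, it also covers exchanges of angles. The first alternative allows a construction to pass through angularities with redundant angles.

Let $H$ be a set of unordered triples. An angle set is *on $H$* if it has exactly one angle on each triple of $H$ and no others. We can now state the main result.

**Theorem 1.** *There is a constant $c>0$ such that, for every sufficiently large $N$, some set $H$ of $2N-4$ triples on $N$ vertices has the following properties.*

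1. *Some angle set on $H$ is isostatic.*
2. *If a safe step of size at most $cN$ results in an angle set on $H$, then it adds no vertex, and its host is again an angle set on $H$.*

*Consequently, any sequence of safe steps that leads from fewer than $N$ vertices to an angle set on $H$ contains a step of size greater than $cN$. No finite list of operations generates all isostatic angle sets from finitely many initial ones by safe steps.*

**Remark 2.** The linear order cannot be improved. Let $L$ be two angles on a triangle $U$, and let $R$ be any isostatic set on $N$ vertices that include $U$. Every infinitesimal motion of $R$ is trivial and therefore satisfies $L$. So replacing $L$ by $R$ is a safe step of size $N$ that produces $R$ from a triangle.

## III. Construction of the angularities

We first show that a count on triples gives rigidity once the apexes are chosen suitably. Write $V(H')$ for the set of vertices covered by a set $H'$ of triples.

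**Lemma 1.** *If $|H'|\le 2|V(H')|-4$ for every nonempty $H'\subseteq H$, then some angle set on $H$ is independent.*

*Proof.* We use two published results.

- Lovász's theorem [11], [12]: Let $E_t$ be finitely many subspaces of $\mathbb C^N$, defined over $\mathbb Q$ and of dimension at least two. Let $Z$ be a hyperplane with algebraically independent coefficients. Then $\dim\sum_t(E_t\cap Z)$ is the minimum of $\sum_P(\dim\sum_{t\in P}E_t-1)$ over all partitions of the index set into parts $P$.
- Rado's theorem [13]: One can pick linearly independent representatives from finitely many finite sets of vectors if any $s$ of the sets span a space of dimension at least $s$.

For a triple $t$, let $E_t$ consist of the vectors $\gamma$ supported in $t$ with $\sum\gamma_i=0$. Let $Z=\{\gamma:\sum\gamma_iz_i=0\}$. Then $E_t\cap Z$ is spanned by the coefficient vector of $\Delta_t$.

If the connected components of a part $P$ have $s_1,\dots,s_q$ vertices, then

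$$
\dim\sum_{t\in P}E_t-1=\sum_l(s_l-1)-1\ge\sum_l(s_l-2)\ge |P|/2 .
$$

So the $\Delta_t$ with $t\in H'$ span a complex space of dimension at least $|H'|/2$. The angles on these triples therefore span a real space of dimension at least $|H'|$. Apply Rado's theorem to the sets formed by the three angles on each triple. ∎

The *incidence graph* of $H$ has the vertices and the triples as its nodes, and joins each triple to its three vertices. Put $\varepsilon=1/280$.

**Lemma 2.** *There is $c>0$ such that, for every $g\ge3360$ and all $N$ large in terms of $g$, some set $H$ of $2N-4$ triples on $N$ vertices satisfies the following.*

- *(H1) Twelve vertices, called exceptional, lie in five triples. All others lie in six.*
- *(H2) The incidence graph has no cycle of length at most $g$, and no path of length at most $g$ between two exceptional vertices.*
- *(H3) Any $k\le3cN$ nodes span at most $(1+\varepsilon)k$ edges.*
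- *(H4) $|H'|\le2|V(H')|-4$ for every nonempty $H'\subseteq H$.*

*Proof.* Take $N$ vertex nodes with six half-edges each and $2N$ triple nodes with three half-edges each. Pair the two kinds of half-edges uniformly at random. The numbers of cycles of bounded lengths are asymptotically independent Poisson variables [14], [15]. Hence the probability of having no cycle of length at most $g+2$ tends to a positive limit.

Choose $c$ so that $192e(3c)^{\varepsilon}=1/2$. Suppose $k\le 3cN$ nodes span more than $(1+\varepsilon)k$ edges. Then $\lfloor(1+\varepsilon)k\rfloor+1$ of their at most $6k$ vertex half-edges are paired into their at most $3k$ triple half-edges. Each of these pairings has conditional probability at most $k/N$. The expected number of such node sets is thus at most

$$
\binom{3N}{k}2^{6k}(k/N)^{(1+\varepsilon)k}\le\big(192e\,(k/N)^{\varepsilon}\big)^k .
$$

The sum over $k\le 3cN$ tends to zero by dominated convergence.

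For $6\le s\le N-2$, the expected number of sets of $s$ vertices containing $2s-3$ triples is at most

$$
\binom Ns\binom{2N}{2s-3}\binom{6s}{9}\Big/\binom{6N}{6s-9}
\le\binom{6s}{9}\Big/\binom{3N}{3s-6}\le(6N)^9\Big/\binom{3N}{12}.
$$

The first inequality uses $\binom{6N}{6s-9}\ge\binom Ns\binom{2N}{2s-3}\binom{3N}{3s-6}$. The sum over $s$ also tends to zero.

Fix a pairing with none of these three defects. Delete four triples at pairwise distance greater than $g+2$, which exist because degrees are bounded. A path of length at most $g$ between two vertices of one deleted triple would have closed a forbidden cycle. So (H1)–(H3) hold.

It remains to check (H4) when $s=|V(H')|$ lies outside $[6,N-2]$. If $s\le5$, the incidence graph of $H'$ is a forest, so $|H'|\le(s-1)/2\le 2s-4$. If $s=N-1$, then $H'$ misses six of the original triples. If $s=N$, it misses the four deleted ones. ∎

## IV. Lower bound on the size of safe steps

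### A. Rank inequalities

Safety refers to all hosts. We turn it into inequalities by testing the operation on hosts that hold selected coordinates of $U$ fixed.

**Definition 4.** In an operation $(U,W,L,R)$, we say $L$ is *dominated* by $R$ if $\operatorname{rank}L+2|W|=|R|$ and

$$
r_L(X)+2|W'|\le m_R(X\cup W')\qquad\text{for all }X\subseteq U,\ W'\subseteq W. \tag{3}
$$

Domination depends on $L$ only through $\langle L\rangle$. Applying (3) to $U\setminus X$ and $W\setminus W'$ gives

$$
o_L(X)\ge n_R(X\cup W')-2|W'|. \tag{4}
$$

**Lemma 3.** *If the result of a safe step has $N$ vertices and $2N-4$ angles, then $L$ is dominated by $R$.*

*Proof.* Fix $X\subseteq U$. Each vertex has two columns in the matrix of $L$, one for each real coordinate of its velocity. Choose a basis of the columns of $X$ and extend it to a basis of all columns. Let $j(u)\in\{0,1,2\}$ be the number of unchosen columns of $u$. Then

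$$
\sum_{u\in X}j(u)=2|X|-r_L(X),\qquad \sum_{u\in U}j(u)=2|U|-\operatorname{rank}L .
$$

Take a *frame* of fresh vertices $f_0,f_1,f_2,\dots$, with the angles $(f,f_0,f_1)$ and $(f,f_1,f_0)$ for each $f\ne f_0,f_1$. The frame is isostatic. For each unchosen column of $u$, add a *pin* $(u,f,f_0)$, using a different frame vertex $f\neq f_0,f_1$ each time. Together with $L$, this gives a host.

Keep $U$ generic. Place each $f$ so that, when the frame is at rest, its pin fixes exactly the corresponding coordinate of $v_u$. By (1), it suffices to make $z_u-z_f$ real or purely imaginary. Place $f_0,f_1$ so that no frame triangle is collinear.

After subtracting a trivial motion, any infinitesimal motion vanishes on the frame. The pins then force the unchosen coordinates to vanish, and $L$ forces the chosen ones to vanish. So this host is rigid. Counting its angles shows that it is isostatic when $L$ is independent, as it is in the second alternative of Definition 3.

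By safety, the result on this host is rigid. Its columns for $X\cup W'$ are then independent, since a trivial motion vanishing on the frame is zero. Counting the rows that meet these columns gives

$$
2|X|+2|W'|\le m_R(X\cup W')+\sum_{u\in X}j(u),
$$

which is (3).

Taking $X=U$ and $W'=W$ gives $\operatorname{rank}L+2|W|\le|R|$. Conversely, rigidity of the given host requires $2(N-|W|)-4\le(2N-4-|R|)+\operatorname{rank}L$. ∎

### B. Vertices and pairs of rank one

**Lemma 4.** *Let $L$ be independent.*

1. *If $r_L(\{b\})=1$ and $b$ lies in several angles of $L$, then $b$ is an end of each of them, and they share their apex.*
2. *If $r_L(\{a,b\})=1$ and an angle of $L$ contains both $a$ and $b$, then no other angle of $L$ meets $\{a,b\}$.*

*Proof.* 1) The coefficients of two such angles at $b$ have a real ratio. This ratio is a rational function of the $z_i$. It is real at generic positions, hence wherever it is defined, and so it is constant.

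By (1), a coefficient at $b$, viewed as a function of $z_b$, has one pole (at the apex) if $b$ is an end. It has two poles (at the ends) if $b$ is the apex. The poles of the two coefficients agree. Two distinct angles cannot share both apex and ends, so the claim follows.

2) A second angle meeting $\{a,b\}$ has a proportional restriction to $\{a,b\}$, so it contains both vertices. By 1), the two angles have ends $a,b$ and the same apex. Hence they coincide. ∎

The next lemma says that four pairs of rank at most one can carry two constraints in only two ways.

**Lemma 5.** *Let $L$ be independent, and let $Y$ be the union of disjoint pairs $Y_1,\dots,Y_4$. Suppose that $r_L(Y_i)\le1$ for each $i$ and $o_L(Y)\ge2$. Then one of the following holds.*

- *$Y$ is **matched**: exactly two angles meet $Y$. Each consists of one pair and one vertex of another, and between them they meet all four pairs.*
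- *$Y$ is **pivoted**: exactly four angles meet $Y$. They lie on the triples $Y_i\cup\{y\}$ for a common vertex $y\notin Y$, called the pivot. Their coefficients at $y$ are pairwise nonparallel.*

*Proof.* For each pair met by $L$, fix an angle meeting it, and let $\varphi_i$ be the restriction of its row to $Y_i$. There are two kinds of such pairs.

- The pair is *full* if this angle contains it. By Lemma 4, no other angle meets it. Let $q_i$ be the third vertex, and let $\gamma_i$ be minus the coefficient there.
- Otherwise the pair is *half*. Then only one of its vertices lies in angles of $L$. Let $q_i$ be that vertex, and let $\gamma_i$ be the coefficient there.

In both cases $\varphi_i$ takes the value $\operatorname{Im}\gamma_i(a+bz_{q_i})$ on the trivial motion $a+bz$. Put

$$
t_i=\gamma_i\,(1,z_{q_i})\in\mathbb C^2\cong\mathbb R^4 .
$$

A functional of $\langle L\rangle$ supported in $Y$ equals $\sum s_i\varphi_i$ with real $s_i$, and (2) gives $\sum s_it_i=0$. So the real linear relations among the $t_i$ form a space of dimension at least two.

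Call $Y_i$ and $Y_j$ *partners* if one of them, say $Y_i$, is full and $q_i\in Y_j$. Then $Y_j$ is half. Moreover, only one angle meets $Y_j$: by Lemma 4, a second one would have its apex in $Y_i$. Thus each pair has at most one partner.

We use the following observation. Rotating a full pair $Y_i$ about $q_i$ multiplies $t_i$ by an arbitrary unit complex number. It leaves every other $t_j$ unchanged, except that of a partner. Linear dependences among the $t_i$ persist under this rotation, because they hold at generic positions.

If $t_i$ and $t_j$ are parallel, then $q_i=q_j$, so at least one of the two pairs is full. The observation then shows that they are partners. Hence no three of the vectors are parallel. Since there are two independent relations, all four pairs are met by $L$, and the $t_i$ span a real plane $E$.

Suppose some full pair $Y_i$ admits two other pairs $Y_j,Y_k$, neither of them its partner, with $t_j,t_k$ independent. Rotating $Y_i$ shows that $E=\mathbb Ct_i$. So all the $q_l$ equal one vertex $y$. If some pair contained $y$, the other three would be full and would all be its partners, which is impossible. Thus $y\notin Y$, all pairs are full, and $Y$ is pivoted.

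Suppose there is a full pair $Y_i$, but no such $Y_j,Y_k$. Then the pairs other than $Y_i$ and its possible partner have parallel vectors. So there are just two of them, they are partners, and $Y_i$ has a partner as well. Thus $Y$ is matched.

Finally, suppose all pairs are half. Then the $q_i$ are distinct, and no two $t_i$ are parallel. For $l=3,4$ we can write $t_l=st_1+s't_2$ with nonzero real $s,s'$. This gives

$$
s\gamma_1(z_{q_1}-z_{q_l})+s'\gamma_2(z_{q_2}-z_{q_l})=0 .
$$

Comparing $l=3$ with $l=4$ shows that the four points have a real cross-ratio, contrary to genericity. ∎

### C. Excluding new vertices

**Proposition 1.** *Let $H$ be as in Lemma 2, and let $\mathcal A$ be an angle set on $H$. Let $(U,W,L,R)$ be an operation of size at most $cN$ such that $R\subseteq\mathcal A$ and $R$ contains every angle of $\mathcal A$ that meets $W$. If $L$ is dominated by $R$, then $W=\emptyset$.*

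*Proof.* Suppose $W\neq\emptyset$. Choose such an operation with $|R|$ minimal, and take $L$ independent. Call a vertex *private* if it lies in exactly one angle of $R$, and *shared* if it lies in several. New vertices are shared, by (H1).

*Step 1: every angle of $R$ with a private vertex contains a new vertex.*

Suppose an angle $\tau\in R$ has three old vertices, one of which, $b$, is private. By (4), $\langle L\rangle$ contains a nonzero functional supported in $\tau$. Its support is all of $\tau$. Together with (3), this gives $r_L(\{b\})=1$.

The functionals of $\langle L\rangle$ with zero coefficient at $b$ form a hyperplane, and this hyperplane is spanned by an angle set $L'$. Indeed, if $b$ lies in one angle of $L$, delete that angle. Otherwise, by Lemma 4, the angles at $b$ are $(b,y,x_1),\dots,(b,y,x_k)$, and we replace them by $(x_1,y,x_l)$ for $2\le l\le k$.

For every $X\subseteq U$ and $W'\subseteq W$,

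$$
r_{L'}(X)=r_L(X\cup\{b\})-1,\qquad
m_{R\setminus\{\tau\}}(X\cup W')=m_R(X\cup\{b\}\cup W')-1 .
$$

So $L'$ is dominated by $R\setminus\{\tau\}$, contradicting minimality.

*Step 2: a new vertex has at most four leaves.*

A *leaf* at a new vertex $w$ is an angle of $R$ consisting of $w$ and a pair of private vertices. By (3), each such pair has rank at most one. By (4) with $W'=\{w\}$, the union of any four such pairs has $o_L\ge2$. It is therefore matched or pivoted.

Suppose $w$ has five leaves, with pairs $Y_1,\dots,Y_5$. If the first four are matched, say $Y_1$ with $Y_2$ and $Y_3$ with $Y_4$, then $Y_1\cup Y_3\cup Y_4\cup Y_5$ is neither matched nor pivoted. So every four of the five pairs are pivoted, and $r_L(Y_1\cup\dots\cup Y_5)=5$. But (3) with $W'=\{w\}$ bounds this rank by $6-2=4$.

*Step 3: there is no long unbranched path.*

Let $\Gamma$ be the subgraph of the incidence graph of $R$ induced by the shared vertices and the angles having at least two shared vertices. By Step 1, the angles omitted from $\Gamma$ are leaves. By Step 2 and (H1), every node of $\Gamma$ has degree at least two, except that an exceptional vertex may have degree one.

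Call a node *plain* if it has degree two and is not an exceptional vertex. A plain angle has exactly one private vertex. A plain new vertex has exactly four leaves. We call it matched or pivoted according to the union of their pairs.

We claim that no path of $\Gamma$ consists of 24 plain nodes. Such a path contains twelve vertices. By Step 1, no two successive ones are old, so at least six are new.

Let $w,w'$ be two new vertices on the path, and let $Y,Y'$ be the unions of their leaf pairs. Consider the angles on the path between $w$ and $w'$, together with the leaves at vertices strictly between them. Let $\ell$ be the number of these angles, and let $\Sigma$ be the set of their vertices other than $w,w'$. Write $\Sigma_U=\Sigma\cap U$ and $\Sigma_W=\Sigma\cap W$.

(a) *Two successive new vertices are not both matched.* Suppose $w,w'$ are. By (4),

$$
4+o_L(\Sigma)=o_L(\Sigma\cup Y\cup Y')\ge(\ell+8)-4,
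$$

so $o_L(\Sigma)\ge\ell$. If $\ell=1$, then $\Sigma$ is a single vertex and $o_L(\Sigma)=0$, a contradiction. If $\ell=2$, then $\Sigma$ consists of one shared old vertex and two private ones. In that case $\langle L\rangle$ contains every balanced functional on this triple. This gives a private vertex rank two, contrary to (3).

(b) *If $w$ and $w'$ are pivoted, then the pivot $y$ of $w'$ lies in $\Sigma$.* Let $L'$ be $L$ without the eight angles meeting $Y\cup Y'$. At most $\ell+10$ angles of $R$ meet $\Sigma\cup Y\cup Y'\cup\{w,w'\}$. So (3) gives

$$
8+r_{L'}(\Sigma_U)+2|\Sigma_W|+4\le\ell+10 .
$$

At least $\ell+3$ angles of $R$ lie inside $\Sigma\cup Y'\cup\{w'\}$. So (4) and the last inequality give

$$
o_L(\Sigma_U\cup Y')\ge\ell+1-2|\Sigma_W|\ge r_{L'}(\Sigma_U)+3. \tag{5}
$$

Suppose $y\notin\Sigma$. A functional $\xi\in\langle L\rangle$ supported in $\Sigma_U\cup Y'$ is uniquely a sum $\xi'+\xi''$, where $\xi'\in\langle L'\rangle$ and $\xi''$ is a combination of the four angles meeting $Y'$. The functional $\xi'$ is supported in $\Sigma_U\cup\{y\}$.

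The map sending $\xi$ to the restriction of $\xi'$ to $\Sigma_U$ has rank at most $r_{L'}(\Sigma_U)$. On its kernel, $\xi'$ is balanced and supported in $\{y\}$, so $\xi'=0$. Then $\xi''$ has zero coefficient at $y$, which imposes two independent conditions on four real numbers. Hence $o_L(\Sigma_U\cup Y')\le r_{L'}(\Sigma_U)+2$, contradicting (5).

By (a), the path has three pivoted vertices. Apply (b) to the middle one with each of the other two. Its pivot then lies in two disjoint sets. This proves the claim.

*Step 4: counting.*

Take a component of $\Gamma$ containing a new vertex, with $k$ nodes. Since $|R|\le2|U\cup W|$, we have $k\le3cN$. By (H3), the sum of $\deg-2$ over the component is at most $2\varepsilon k$.

At most twelve nodes have degree one. So at most $2\varepsilon k+12$ have degree three or more, and at most $2\varepsilon k+24$ are not plain.

If all nodes are plain, Step 3 gives $k\le23$. Otherwise the plain nodes form paths of at most 23 nodes, attached at both ends to nodes that are not plain. Degrees are at most six, so there are at most $3(2\varepsilon k+24)$ such paths. Therefore

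$$
k\le70(2\varepsilon k+24)=k/2+1680 .
$$

In either case $k\le3360\le g$. By (H2), the component is a tree. It has no isolated node, so it has two nodes of degree one. These are exceptional vertices joined by a path of length less than $g$, contradicting (H2). ∎

### D. Proof of Theorem 1

Take $H$ from Lemma 2. Part 1) follows from (H4) and Lemma 1.

Consider a safe step of size at most $cN$ whose result is an angle set on $H$. Every angle of the result that meets $W$ belongs to $R$. So Lemma 3 and Proposition 1 give $W=\emptyset$. It remains to show that $L$ and $R$ occupy the same triples.

We first check that any $j\ge2$ angles of $R$ have at least four vertices lying in exactly one of them. If they cover $s$ vertices, at least $2s-3j$ vertices have this property. If their incidence graph is a forest, then $s\ge2j+1$, which suffices. Otherwise $j\ge g/2$ by (H2), and (H3) gives $3j\le(1+\varepsilon)(j+s)$. Then $s\ge1.9j$, which also suffices.

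By (4), for each $\tau\in R$ there is $\xi_\tau\in\langle L\rangle$ whose support is the triple of $\tau$. A combination of the $\xi_\tau$ with two or more nonzero terms has at least four vertices in its support. Hence the $\xi_\tau$ are independent. Since $\operatorname{rank}L=|R|$, they form a basis of $\langle L\rangle$.

Each row of $L$ has only three vertices in its support, so it is a multiple of a single $\xi_\tau$. Different angles on one triple are not proportional, so no $\xi_\tau$ is used twice. Each is used once, because $L$ spans $\langle L\rangle$. Thus the host is on $H$, which proves 2).

The remaining assertions follow by applying 2) repeatedly, starting from the last step of a construction. ∎

## V. Application in growing multi-agent formations

When agents join a formation, their neighbors may learn something about the surrounding constraints before deciding which ones to release. Such a rule need not be safe in the sense of Definition 3, since it can decline to act in unfavorable surroundings. We now show that information of bounded range does not remove the obstruction.

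Two vertices are *neighbors* if they share an angle. Distances in this section refer to this relation.

**Definition 5.** Let $\rho\ge1$. An operation is *$\rho$-joining* if $1\le|W|\le\rho$, the set $W$ is connected through neighbors in $R$, and every vertex of $U$ is a neighbor of $W$ in $R$.

A step is *$\rho$-locally safe* if it satisfies Definition 3 with the hosts restricted to those that agree with the given host on all angles containing a vertex within distance $\rho$ of $U$.

**Theorem 2.** *For every $\rho$ and all $N$ large in terms of $\rho$, the set $H$ in Theorem 1 can be chosen so that no angle set on $H$ results from a $\rho$-locally safe step with a $\rho$-joining operation.*

*Proof.* Use Lemma 2 with $g\ge\max\{3360,8\rho+6\}$. Suppose such a step results in an angle set $\mathcal A$ on $H$. Its size is at most $13\rho\le cN$. By Proposition 1, it suffices to show that $L$ is dominated by $R$.

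For $u\in U$, let $T_u$ consist of the angles of $\mathcal A\setminus R$ that contain a vertex within distance $\rho$ of $u$ in $\mathcal A\setminus R$. By (H2), the incidence graph of $R$ and all the $T_u$ together is a tree. So the $T_u$ are vertex-disjoint trees, and each $u$ lies in exactly one angle of $R$.

Root $T_u$ at $u$, and call its vertices at distance $\rho+1$ *tips*. Every other vertex of $T_u$ has at least four child angles, each containing two children. Any host made of $L$, the trees $T_u$, and further angles involving only tips and fresh vertices is among the hosts allowed in Definition 5.

Fix $X\subseteq U$, and choose columns and numbers $j(u)$ as in Lemma 3. Extend $j$ down each tree as follows.

- At a vertex $x$ that is not a tip, declare $j(x)$ child angles *active*. Give both children of an active angle the value 2. In every other child angle, give one child the value 1 and the other the value 2.
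- At a tip $x$, attach $j(x)$ pins to a frame as in Lemma 3, and call them active.

Place $U$ generically, and then place the trees from the roots downward. Rotating the other two vertices of an angle about $x$ gives its coefficient at $x$ any direction. The same is true of a pin when its apex is moved. We can therefore arrange the following.

- At a root, the active angles measure the unchosen coordinates.
- At any other vertex with $j=2$, the two active coefficients are nonparallel.
- At any other vertex with $j=1$, the active coefficient is not parallel to that of the parent angle.

Consider an infinitesimal motion vanishing on the frame. Working upward from the tips, every vertex with $j=2$ is at rest, and the unchosen coordinates of the roots vanish. Then $L$ forces all roots to be at rest. Working downward, each remaining vertex is fixed by its active angle and its parent angle. So the host is rigid.

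Assign each active angle to the vertex at which it is active, and each other tree angle to its child with $j=1$. Every vertex other than a root receives two angles, and the root $u$ receives $j(u)$. Hence the host is isostatic if $L$ is independent.

By local safety, the result on this host is rigid. Count the rows meeting $W'$, $X$, and the trees rooted in $X$. The vertices below the roots contribute equally many rows and columns. This leaves

$$
2|X|+2|W'|\le m_R(X\cup W')+\sum_{u\in X}j(u),
$$

which is (3). The equality $\operatorname{rank}L+2|W|=|R|$ follows as in Lemma 3. ∎

**Remark 3.** Both theorems apply to every angle set on the same $H$. For large $N$, a protocol therefore cannot reach these formations from smaller ones even by mixing the joining steps of Theorem 2 with safe steps of size at most $cN$.

## VI. Conclusion

We have shown that generic minimal angle rigidity in the plane has no finite Henneberg construction by safe steps that delete no vertex. In the worst case, the size of the operations must grow linearly with the number of vertices. The constant obtained is very small, and we have not tried to optimize it. Inspecting a neighborhood of fixed radius does not help when a bounded connected group joins and only angles among it and its neighbors are rewritten.

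The results do not cover rules that delete vertices, rules that combine neighborhood inspection with more general rewriting, or hosts with angles between disjoint edges as in [8]. Nor do they cover rules that assume the rigidity of several smaller angularities at once, like the double V-replacement of [3]. Whether one of these relaxations admits a finite construction is left for future work.
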